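\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\eps{\epsilon}
\def\re{\operatorname{Re}}
\def\la{\langle}
\def\ra{\rangle}

\title{The least noise that can stabilize an equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scalar Gaussian noise stabilizes an equilibrium with multiplier $1+\eps$ when its
variance reaches about $2\eps$. We show that the least variance of stabilizing
multiplicative Gaussian noise, over all dimensions and all normal Jacobians of
spectral radius $1+\eps$, is asymptotic to $\eps/\log(1/\eps)$ as $\eps\to0$.
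The lower bound holds for every even log-concave noise, with no nondegeneracy
assumption. The upper bound comes from a construction driven by one random
variable per step. With coin tossing in place of Gaussian noise there is no
threshold: an arbitrarily small perturbation stabilizes a suitable normal matrix
of any prescribed spectral radius.
\end{abstract}

\section{Introduction}

It has been known since the work of Khasminskii \cite{Kha} that random forcing
can make an unstable equilibrium stable. Arnold, Crauel, and Wihstutz \cite{ACW}
showed that strong noise can stabilize any linear differential equation with
negative trace, and there are now versions of this phenomenon for partial
differential equations \cite{GY}. For weak noise, one wants to know how much
instability a given variance can remove.

The benchmark is the scalar equation
$$
x_n=(1+\eps)(1+\sigma\xi_n)x_{n-1},\qquad 0<\eps,\sigma\ll1,
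$$
where $(\xi_n)$ are independent standard normal random variables (RVs). Its
solutions grow at the rate
$$
\log(1+\eps)+\E\log|1+\sigma\xi_1|=\eps-\frac{\sigma^2}{2}+o(\eps+\sigma^2),
$$
so stability sets in at $\sigma^2\sim2\eps$. Nonlinear scalar equations are
treated in \cite{AMR}.

Hitczenko and Medvedev \cite{HM} studied stabilization for the equation
\begin{equation}\label{model}
x_n=A(I+G_n)x_{n-1}+q(x_{n-1}),\qquad x_n\in\R^d,
\end{equation}
where $A$ has spectral radius $\rho(A)=1+\eps$, $(G_n)$ are independent copies of
a mean-zero random matrix $G$, and $q(x)=O(|x|^2)$. They use real Jordan
coordinates, in which a diagonalizable $A$ is normal. They point out that the
scalar perturbation $G=\sigma\xi I$ works in every dimension at the same cost
$2\eps$.\footnote{Lemma~3.2 of \cite{HM} is stated in terms of the sum of the
diagonal variances, which would suggest a saving by a factor of $d$. Its proof
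bounds a maximum of possibly negative logarithms by their sum, and for
$G=\sigma\xi I$ no such saving occurs. We do not use that lemma.}

We ask whether $2\eps$ is the true price, or whether a system with many degrees
of freedom can be stabilized for much less. We measure the noise by
$$
v(G)=\max_{|x|=1}\E|Gx|^2=\|\E G^{T}G\|,
$$
where $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. Let
$v_*(\eps)$ be the infimum of $v(G)$ over all $d$, all real normal $d\times d$
matrices $A$ with $\rho(A)=1+\eps$, and all real centered Gaussian $G$, with
arbitrarily correlated entries, that stabilize $A$ (Definition~\ref{df}). Our
main result, Theorem~\ref{main}, is
\begin{equation}\label{answer}
v_*(\eps)\sim\frac{\eps}{\log(1/\eps)},\qquad \eps\to0.
\end{equation}
Thus scalar noise is off by an unbounded factor, but only by a logarithmic one.
If $G$ must be a symmetric matrix, as in \cite{HM}, then \eqref{answer} holds up
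to a factor of at most $16$. The law of the noise matters much more: for
$G=\pm\sigma K$ with a fair random sign, the corresponding infimum is zero for
every $\eps>0$. In all our upper bounds, $A$ is constructed together with $G$,
and we do not estimate its dimension.

The closest work we know concerns lower bounds on Lyapunov exponents when the
unperturbed system has a long ladder of growth rates. De~Moor, Dorsch, and
Schulz-Baldes \cite{DDS} treat small random perturbations of a positive diagonal
matrix, and Hairer and Rosati \cite{HR} treat linear stochastic partial
differential equations. Both assume that the noise couples the modes well enough
to return trajectories to the fast end of the ladder. Our lower bound needs no
coupling, and our construction shows how far the exponent can fall without it.
There is also a deterministic precedent. In high dimension, small non-Hermitian
perturbations can move the spectrum of a Hermitian matrix by much more than their
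norm \cite{Kah}, and can even make it nilpotent \cite{Had}.

In \S\ref{sec.stab} we bound the Lyapunov exponent of \eqref{model} from below
and relate its sign to stability. In \S\ref{sec.constr} we construct systems
that attain the bound asymptotically and deduce \eqref{answer}. In
\S\ref{sec.ex} we apply the construction to symmetric and to discrete noise.

\section{Stochastic stability}\label{sec.stab}

We consider \eqref{model} with a deterministic initial condition and a continuous
$q$ such that
\begin{equation}\label{quad}
|q(x)|\le C_1|x|^2\quad\text{for }|x|\le\delta,
\end{equation}
for some $C_1,\delta>0$.

\begin{df}\label{df}
(cf.~\cite{Kha,HM}) We say that $G$ \emph{stabilizes} $A$ if for every such $q$
the origin is stable in probability, that is,
$\P\{\sup_n|x_n|>r\}\to0$ as $x_0\to0$ for each $r>0$.
\end{df}

Let $(M_t)_{t\ge1}$ be independent random matrices whose laws are periodic in
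$t$, with $\E\log^+\|M_t\|<\infty$. Write $M_{k,j}=M_k\cdots M_{j+1}$ and
$M_{j,j}=I$. The \emph{exponent} of the sequence is
$$
\lambda=\lim_m\frac1m\E\log\|M_{m,0}\|=\inf_m\frac1m\E\log\|M_{m,0}\|
\in[-\infty,\infty),
$$
where $m$ runs over the multiples of a period. If the $M_t$ are identically
distributed, then $n^{-1}\log\|M_{n,0}\|\to\lambda$ almost surely \cite{FK}. For
$M_t=A(I+G_t)$ we denote the exponent by $\lambda(A,G)$.

A probability measure $\mu$ is log-concave if
$\mu(\theta S+(1-\theta)S')\ge\mu(S)^\theta\mu(S')^{1-\theta}$ for all compact
$S,S'$ and $0<\theta<1$. It is even if $\mu(-S)=\mu(S)$. Both properties are
preserved by linear maps, and all centered Gaussian laws, including degenerate
ones, have them.

\begin{thm}\label{lower}
Suppose $\|A\|=\rho(A)>0$, the law of $G$ is even and log-concave, and
$v(G)\le h$, where $h>0$. Then
\begin{equation}\label{bound}
\lambda(A,G)\ge\log\rho(A)-h\Big(1+\frac h2\Big)^2\log\Big(2+\frac4h\Big).
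\end{equation}
\end{thm}

\begin{rem}
Normal matrices satisfy $\|A\|=\rho(A)$. Some condition of this kind is needed.
If
$$
A=\begin{pmatrix}1&T\\0&0\end{pmatrix},\qquad
G=\frac{\sigma\xi}{T}\begin{pmatrix}0&0\\1&0\end{pmatrix}
$$
with $\xi$ standard normal, then $\lambda(A,G)=\E\log|1+\sigma\xi|$ for all
$T>0$, while $v(G)=\sigma^2/T^2$.
\end{rem}

The proof follows Herman's idea \cite{Her} of using subharmonicity in a complex
parameter, which here is the amplitude of the noise. Log-concavity prevents the
exponent from having a very narrow dip at one amplitude.

\begin{proof}[Proof of Theorem~\ref{lower}]
We may assume $\rho(A)=1$. Let $f\in\C^d$ be a unit eigenvector of $A$ whose
eigenvalue has modulus one. Fix $n$ and put
$$
u(z)=\frac1n\E\log|A(I+zG_n)\cdots A(I+zG_1)f|,\qquad z\in\C.
$$
It suffices to bound $u(1)$ from below by the right-hand side of \eqref{bound}.
The integrand is subharmonic in $z$ and is at most
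$\sum_t\log(1+|z|\|G_t\|)$. Hence $u$ is subharmonic, and $u(0)=0$.

Since $\E G=0$, we have $\E|A(I+zG)y|^2\le(1+h|z|^2)|y|^2$ for $y\in\C^d$.
Iterating this standard estimate (cf.~\cite{HNTW}) and using Jensen's inequality,
we obtain
\begin{equation}\label{growth}
u(z)\le h|z|^2/2.
\end{equation}

Next, let $Y$ be a random vector with an even log-concave law. For each $r>0$ the
function $a\mapsto\P\{|a+Y|\le r\}$ is even and log-concave, so it is
nonincreasing along rays from the origin. This is Anderson's inequality
\cite{And}. For $s\ge1$ it gives
$$
\E\log|a+sY|=\log s+\E\log|a/s+Y|\le\log s+\E\log|a+Y|.
$$
We apply this to one factor of the product at a time, conditioning on the others,
and get $u(s)\le u(1)+\log s$. In particular,
\begin{equation}\label{slit}
u(s)\le u(1)+h,\qquad 1\le s\le1+h.
\end{equation}

Let $c=1+h/2$ and $w(z)=u(z)/h-c\re z+c^2/2$. Then $w$ is subharmonic and, by
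\eqref{growth},
$$
w(z)\le|z-c|^2/2,\quad\text{with equality at }z=0.
$$
By the three circles theorem for subharmonic functions,
$$
m(\tau)=\max_{|\zeta|=e^\tau}w\Big(c+\frac h4\big(\zeta+\zeta^{-1}\big)\Big)
$$
is finite and convex on $\R$. It satisfies
$m(\tau)\le\psi(\tau):=(h^2/8)\cosh^2\tau$. Define $\tau_0>0$ by
$(h/2)\cosh\tau_0=c$. The point $\zeta=-e^{\tau_0}$ corresponds to $z=0$, so
$m(\tau_0)=\psi(\tau_0)=c^2/2$. The tangent to $\psi$ at $\tau_0$ is therefore a
supporting line of $m$, and
$$
m(0)\ge\psi(\tau_0)-\tau_0\psi'(\tau_0)
=\frac{c^2}2-c^2\tau_0\tanh\tau_0\ge\frac{c^2}{2}-c^2\tau_0.
$$
The circle $|\zeta|=1$ corresponds to the segment $[1,1+h]$, so \eqref{slit}
gives $m(0)\le u(1)/h+c^2/2$. Thus $u(1)\ge-hc^2\tau_0$. It remains to note that
$e^{\tau_0}\le2\cosh\tau_0=2+4/h$.
\end{proof}

We shall also need the following standard facts. The argument is that of
\cite[Lemma~2.4]{HM}, applied to blocks of factors.

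\begin{lem}\label{products}
{\rm(a)} If a sequence $(M_t)$ as above has exponent $\lambda<-\beta$, where
$\beta\in\R$, then almost surely
$$
\max_{0\le j\le k\le n}\big\{\log\|M_{k,j}\|+\beta(k-j)\big\}=o(n).
$$
{\rm(b)} Let $\E\|G\|<\infty$. If $\lambda(A,G)<0$, then $G$ stabilizes $A$. If
$\lambda(A,G)>0$, it does not.
\end{lem}

\begin{proof}
(a) Choose a multiple $m$ of the period and a number $B$ such that the
independent, identically distributed, integrable RVs
$y_i=\max\{\log\|M_{im,(i-1)m}\|,-B\}$ have mean at most $-\beta m$. By the
Strong Law of Large Numbers,
$$
\max_{l\le n}\Big|\sum_{i\le l}(y_i-\E y_i)\Big|=o(n),\qquad
\max_{t\le n}\log^+\|M_t\|=o(n).
$$
Each $M_{k,j}$ consists of consecutive full blocks and at most $2m$ further
factors, which gives (a).

(b) Let $M_t=A(I+G_t)$ and $\lambda<-3\alpha<0$. By (a), there is an almost surely
finite $C\ge1$ with $\|M_{n,j}\|\le Ce^{-2\alpha n+3\alpha j}$ for all $j\le n$.
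Suppose $2C|x_0|\le\delta$ and $|x_i|\le2C|x_0|e^{-2\alpha i}$ for $i<n$. From
$x_n=M_{n,0}x_0+\sum_{j=1}^nM_{n,j}q(x_{j-1})$ and \eqref{quad},
$$
|x_n|\le C|x_0|e^{-2\alpha n}
\Big(1+4C_1C^2e^{4\alpha}|x_0|\sum_{j\ge1}e^{-\alpha j}\Big).
$$
By induction, $\sup_n|x_n|\le2C|x_0|$ whenever $|x_0|$ is below an almost surely
positive random threshold. This implies stability in probability. Conversely,
stability for $q=0$ implies $\sup_n\|M_{n,0}\|<\infty$ almost surely, so
$\lambda\le0$.
\end{proof}

\section{Stabilization}\label{sec.constr}

From now on, $(\xi_t)$ are independent copies of a real RV $\xi$ with $\E\xi=0$
and $\E\xi^2=1$. A \emph{contraction} is a real matrix of norm at most one. We
look for noise of the form $G=\sigma\xi K$ with $K$ a contraction, so that
$v(G)\le\sigma^2$.

\begin{thm}\label{upper}
Suppose $\E|\xi|^p<\infty$ for some $p>2$, and let $0<\theta<1-2/p$. For every
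sufficiently small $\sigma>0$ there exist, in some finite dimension, an
invertible real normal matrix $A$ with $\rho(A)=1$ and a contraction $K$ such
that
$$
\lambda(A,\sigma\xi K)\le-\theta\sigma^2\log(1/\sigma^2).
$$
\end{thm}

For Gaussian $\xi$ any $\theta<1$ is allowed. This matches \eqref{bound} and
determines the threshold.

\begin{thm}\label{main}
As $\eps\to0$, $v_*(\eps)\sim\eps/\log(1/\eps)$. The same is true if the infimum
defining $v_*$ is extended to all $G$ with an even log-concave law.
\end{thm}

\begin{proof}
Fix $a>0$ and let $\sigma^2=a\eps/\log(1/\eps)$. Then
$\sigma^2\log(1/\sigma^2)\sim a\log(1+\eps)$. If $a<1$ and $\eps$ is small,
Theorem~\ref{lower} gives $\lambda(A,G)>0$ for all normal $A$ with
$\rho(A)=1+\eps$ and all even log-concave $G$ with $v(G)\le\sigma^2$. If $a>1$,
apply Theorem~\ref{upper} with $\xi$ standard normal and $1/a<\theta<1$. For
small $\eps$ it gives $\lambda((1+\eps)A,\sigma\xi K)<0$. In both cases we
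conclude by Lemma~\ref{products}(b).
\end{proof}

Theorem~\ref{upper} rests on three lemmas. The first says that it is enough to
make one diagonal entry of one finite product small. The other entries may be
large.

\begin{lem}\label{cascade}
Let $\sigma,\gamma>0$. Suppose that there are contractions $L_1,\dots,L_n$ of a
finite-dimensional Euclidean space and a unit vector $f$ such that
\begin{equation}\label{entry}
\E\log\big|\la f,(I+\sigma\xi_nL_n)\cdots(I+\sigma\xi_1L_1)f\ra\big|<-\gamma n.
\end{equation}
Then there exist an invertible real normal matrix $A$ with $\rho(A)=1$ and a
contraction $K$ such that $\lambda(A,\sigma\xi K)\le-\gamma$. If all $L_t$ are
symmetric, so is $K$.
\end{lem}

The idea is to empty the most unstable coordinate into slightly more stable ones,
using a fresh set of them each time. These are emptied in the same way before
they are used again.

\begin{proof}
\emph{Step 1: a small gap.} Write the space as $\R f\oplus\R^m$, where we may
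assume $m\ge1$. For $\eta\ge0$ let $\Delta=1\oplus e^{-\eta}I_m$ and
$$
F=\la f,\Delta(I+\sigma\xi_nL_n)\cdots\Delta(I+\sigma\xi_1L_1)f\ra.
$$
This RV is continuous in $\eta$, and $|F|\le\prod_t(1+\sigma|\xi_t|)$. By Fatou's
lemma and \eqref{entry}, we can fix $\eta>0$ with $\E\log|F|<-\gamma n$.

\emph{Step 2: adding a level.} By a \emph{system} we mean a sequence
$M_t=D(I+\sigma\xi_tK_t)$ on a finite-dimensional Euclidean space, where $D$ is
symmetric positive definite, $\|D\|=1$, and $(K_t)$ is a periodic sequence of
contractions. We claim that if some system has exponent less than $-\beta$, then
another has exponent less than $-\min\{\gamma,\beta+\eta\}$.

Take the orthogonal sum of $m$ copies of the given system and multiply it by
$e^{-\eta}$. This gives a sequence $\tilde D(I+\sigma\xi_t\tilde K_t)$ on a space
$U$, with exponent less than $-\beta-\eta$. The eigenvalue $e^{-\eta}$ of
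$\tilde D$ has multiplicity at least $m$. Identify $\R^m$ with a subspace of its
eigenspace and extend each $L_r$ by zero to $\R f\oplus U$. Then
$1\oplus\tilde D$ restricts to $\Delta$ on $\R f\oplus\R^m$.

Let $U_1,\dots,U_N$ be copies of $U$. On $\R f\oplus U_1\oplus\dots\oplus U_N$
put $D'=1\oplus\tilde D\oplus\dots\oplus\tilde D$. Divide the times
$1,\dots,Nn$ into $N$ rounds of length $n$. At time $t=(i-1)n+r$ of round $i$,
where $1\le r\le n$, let
$$
K'_t=L_r\ \text{ on }\R f\oplus U_i,\qquad
K'_t=\tilde K_t\ \text{ on each }U_j,\ j\ne i.
$$
Extend $(K'_t)$ with period $Nn$. This defines a new system. Let $X_N$ be its
product over the first period.

Round $i$ acts on $\R f\oplus U_i$ by a matrix $Y_i$, and on each other $U_j$ by
the product $T_i$ of the $n$ matrices $\tilde D(I+\sigma\xi_t\tilde K_t)$ of that
round. The sequences $(Y_i)$ and $(T_i)$ do not depend on $N$. The $Y_i$ are
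independent and identically distributed, and $F_i=\la f,Y_if\ra$ are copies of
$F$. Each $U_i$ interacts with $\R f$ in one round only. Hence the blocks of
$X_N$ have the following norm bounds:
$$
\begin{array}{ll}
\R f\to\R f: & |F_{N,0}|,\\[2pt]
\R f\to U_j: & \|T_{N,j}\|\,\|Y_j\|\,|F_{j-1,0}|,\\[2pt]
U_i\to\R f: & |F_{N,i}|\,\|Y_i\|\,\|T_{i-1,0}\|,\\[2pt]
U_i\to U_i: & \|T_{N,i}\|\,\|Y_i\|\,\|T_{i-1,0}\|,\\[2pt]
U_i\to U_j,\ i<j:\quad & \|T_{N,j}\|\,\|Y_j\|\,|F_{j-1,i}|\,\|Y_i\|\,\|T_{i-1,0}\|.
\end{array}
$$
The blocks $U_i\to U_j$ with $i>j$ vanish.

Choose $\beta'>\min\{\gamma,\beta+\eta\}$ such that both $n^{-1}\E\log|F|$ and the
exponent on $U$ are less than $-\beta'$. In each line above, the $T$'s and $F$'s
form at most three runs, which together cover at least $N-2$ rounds. Also,
$\max_{i\le N}\log^+\|Y_i\|=o(N)$ almost surely. By Lemma~\ref{products}(a), all
$(N+1)^2$ blocks have norm at most $\exp\{-\beta'Nn+o(N)\}$, uniformly in $i,j$.
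Thus
$$
\limsup_{N\to\infty}\frac1{Nn}\log\|X_N\|\le-\beta'\quad\text{almost surely}.
$$
Apply Fatou's lemma to the nonnegative RVs
$$
\frac1{Nn}\Big(\sum_{t\le Nn}\log(1+\sigma|\xi_t|)-\log\|X_N\|\Big).
$$
Together with the Strong Law, it gives
$\limsup_N(Nn)^{-1}\E\log\|X_N\|\le-\beta'$. The exponent of the new system is at
most $(Nn)^{-1}\E\log\|X_N\|$, so a large $N$ proves the claim.

Start from $D=1$, $K_t=0$ on $\R$, with $\beta=-\eta$. After finitely many
applications of the claim we have a system $M_t=D(I+\sigma\xi_tK_t)$ on a space
$V$, of some period $s$, with exponent less than $-\gamma$.

\emph{Step 3: removing the dependence on time.} On $V^s$ let
$$
K=K_1\oplus\dots\oplus K_s,\qquad
A(y_1,\dots,y_s)=(Dy_s,Dy_1,\dots,Dy_{s-1}).
$$
Then $A^TA=AA^T=D^2\oplus\dots\oplus D^2$. So $A$ is normal and invertible, and
$\rho(A)=\|A\|=1$. The product of the first $l$ matrices $A(I+\sigma\xi_tK)$ has
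norm
$$
\max_{0\le j<s}\|D(I+\sigma\xi_lK_{j+l})\cdots D(I+\sigma\xi_1K_{j+1})\|.
$$
For each $j$, this sequence of products has the law of $(M_{j+l,j})_{l\ge1}$.
Lemma~\ref{products}(a) now gives $\lambda(A,\sigma\xi K)\le-\gamma$. Finally,
every step preserves the symmetry of the contractions.
\end{proof}

If all $L_t$ equal $L$, the entry in \eqref{entry} is $\la f,P(L)f\ra$, where
$$
P(z)=\prod_{t=1}^n(1+\sigma\xi_tz).
$$
We show that this random polynomial lies very close to a deterministic space of
functions, and then choose $L$ and $f$ to annihilate that space.

Assume $\E|\xi|^p<\infty$ with $p>2$, and set
$$
b=\sigma^{-2/p},\qquad R=\frac1{2\sigma b}=\frac12\sigma^{-(1-2/p)},\qquad
\bar\xi=\xi\,\mathbf 1_{\{|\xi|\le b\}}.
$$
The function $\ell(z)=-\E\log(1+\sigma\bar\xi z)$ is analytic for $|z|<2R$ and has
real Taylor coefficients. As $\sigma\to0$,
$$
\sigma|\E\bar\xi|\le\sigma b^{1-p}\E|\xi|^p=O(\sigma^2/R),\qquad
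\E\bar\xi^2\to1,\qquad \sigma^3\E|\bar\xi|^3\le\sigma^2/R.
$$
Expanding the logarithm for $|z|\le2$, we find that uniformly for $|z|\le1$,
\begin{equation}\label{ell}
\ell(z)=\sigma^2z^2/2+o(\sigma^2),\qquad \ell'(z)=\sigma^2z+o(\sigma^2).
\end{equation}
We take $\sigma$ so small that $R\ge2$, $\ell'(1)>0$, and $|\ell|\le\sigma^2$ on
the closed unit disc. Let
$$
\mathcal E_{n,k}=\{Qe^{-n\ell}:\ Q\text{ is a real polynomial of degree at most }k\}.
$$

\begin{lem}\label{approx}
Let $C_2=1+\E|\xi|^p$. For all $n\ge1$ and $k\ge0$ there are a random
$g\in\mathcal E_{n,k}$ and a RV $W\ge0$ with $\E W\le C_2n\sigma^2+\sqrt n$ such
that
$$
|P(z)|\le e^W,\qquad |P(z)-g(z)|\le R^{-k}e^W\qquad\text{for }|z|\le1.
$$
\end{lem}

\begin{proof}
For $|z|\le R$ we have
$$
H(z):=P(z)e^{n\ell(z)}=e^{Z(z)}\prod_{t:\,|\xi_t|>b}(1+\sigma\xi_tz),
$$
where
$$
Z(z)=\sum_{j\ge1}\frac{(-1)^{j-1}}{j}(\sigma z)^j
\sum_{t=1}^n\big(\bar\xi_t^{\,j}-\E\bar\xi^{\,j}\big).
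$$
The inner sum has $L^2$ norm at most $b^j\sqrt n$, and $\sigma bR=1/2$. Hence
$\E\max_{|z|\le R}|Z|\le\sqrt n$. If $|\xi_t|>b$, then
$$
\log(1+\sigma R|\xi_t|)\le|\xi_t|/b\le(|\xi_t|/b)^p=\sigma^2|\xi_t|^p.
$$
Put $W=\max_{|z|\le R}|Z|+\sigma^2\sum_{t\le n}|\xi_t|^p+n\sigma^2$. Then
$|H|\le e^{W-n\sigma^2}$ for $|z|\le R$. Let $Q$ be the Taylor polynomial of $H$
of degree $k$. By Cauchy's estimates and $R\ge2$, we have
$|H-Q|\le R^{-k}e^{W-n\sigma^2}$ on the unit disc. Since
$|e^{-n\ell}|\le e^{n\sigma^2}$ there, $g=Qe^{-n\ell}$ is as required.
\end{proof}

The next lemma is the source of the sharp constant.

\begin{lem}\label{measure}
Let $0<\kappa<2\ell'(1)$ and $k=\lfloor\kappa n\rfloor$. For all large $n$ there
is a finitely supported probability measure $\mu$ on the closed unit disc such
that $\re\int g\,d\mu=0$ for all $g\in\mathcal E_{n,k}$.
\end{lem}

\begin{proof}
We must show that the origin lies in the convex hull of the compact set
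$$
\big\{\big(\re(z^je^{-n\ell(z)})\big)_{j=0}^k:\ |z|\le1\big\}\subset\R^{k+1}.
$$
If it does not, a separating hyperplane gives $g=Qe^{-n\ell}\in\mathcal E_{n,k}$
with $\re g>0$ on the closed disc. Fix $r\in(0,1)$, independent of $n$, with
$r\ell'(r)>\kappa/2$. Every zero $\zeta$ of $Q$ has $|\zeta|>1$, so
$\re\big(r/(r-\zeta)\big)\le1/2$. Summing over the zeros, as in the usual proof
of the Erd\H os--Lax inequality, gives $rQ'(r)/Q(r)\le k/2$. The Schwarz--Pick
lemma for the right half-plane gives $|g'(r)|\le2g(r)/(1-r^2)$. Therefore
$$
nr\ell'(r)=\frac{rQ'(r)}{Q(r)}-\frac{rg'(r)}{g(r)}
\le\frac{\kappa n}2+\frac{2r}{1-r^2},
$$
which is false for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $\gamma=\theta\sigma^2\log(1/\sigma^2)$. By \eqref{ell},
$$
2\ell'(1)\log R-C_2\sigma^2=\big(1-2/p+o(1)\big)\sigma^2\log(1/\sigma^2).
$$
So for small $\sigma$ we can choose $\kappa\in(0,2\ell'(1))$ with
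$\kappa\log R-C_2\sigma^2>\gamma$. Take $k$ and $\mu$ from Lemma~\ref{measure}.
Regard the complex space $L^2(\mu)$ as a finite-dimensional real Euclidean space
with inner product $\re\int\varphi\bar\chi\,d\mu$. Let $L$ be multiplication by
$z$, which is a contraction, and let $f=1$. With $g$ from Lemma~\ref{approx},
$$
|\la f,P(L)f\ra|=\Big|\re\int(P-g)\,d\mu\Big|\le R^{-k}e^W.
$$
Hence
$$
\E\log|\la f,P(L)f\ra|\le-k\log R+C_2n\sigma^2+\sqrt n<-\gamma n
$$
for large $n$, and Lemma~\ref{cascade} applies.
\end{proof}

\begin{rem}
Any given real matrix $A_0$ with $\rho(A_0)>0$ enjoys the same saving after
auxiliary variables are added. Indeed,
$\lambda(A_0\otimes A,I\otimes G)=\log\rho(A_0)+\lambda(A,G)$ and
$v(I\otimes G)=v(G)$. The normal matrix $A$ of Step~3 has the eigenvalue $1$, so
$A_0\otimes A$ is orthogonally similar to $A_0\oplus A_1$ with
$\rho(A_1)\le\rho(A_0)$.
\end{rem}

\section{Examples}\label{sec.ex}

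We give two more applications of Lemma~\ref{cascade}. In both, the perturbation
is a symmetric matrix.

\subsection{Symmetric perturbations}

\begin{ex}
Theorem~\ref{upper} holds with $K$ symmetric if $0<\theta<(1-2/p)/16$. By the
proof of Theorem~\ref{main}, restricting the infimum $v_*(\eps)$ to symmetric
Gaussian matrices therefore increases it by a factor of at most $16+o(1)$.
\end{ex}

\begin{proof}
Let $k=\lfloor n\sigma^2/4\rfloor$. We first show that, for small $\sigma$ and
then large $n$, the distance in $C[-1,1]$ from $1$ to $\mathcal E_{n,k}$ is at
least $3/4$. Otherwise $1/4<Qe^{-n\ell}<2$ on $[-1,1]$ for some $Q$ of degree at
most $k$. The extremal property of Chebyshev polynomials gives
$|Q(1)|\le4^k\max_{[-1/2,1/2]}|Q|$. By \eqref{ell}, with $o(1)$ referring to
$\sigma\to0$,
$$
\tfrac14e^{n\sigma^2(1/2+o(1))}\le Q(1)\le2\cdot4^ke^{n\sigma^2(1/8+o(1))}.
$$
This fails for large $n$, because $\frac14\log4+\frac18<\frac12$.

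By the Hahn--Banach theorem, there is a signed measure $\nu$ on $[-1,1]$ of total
variation one that annihilates $\mathcal E_{n,k}$ and has $\int d\nu\ge3/4$. Only
finitely many integrals are involved, so by Carath\'eodory's theorem we may take
$\nu$ finitely supported. In the real space $V=L^2(|\nu|)$, let $f=1$ and let $E$
be the image of $\mathcal E_{n,k}$. Write $f=a+a'$ with $a\in E$ and $a'\perp E$.
The unit vector $d\nu/d|\nu|$ is orthogonal to $E$, so $|a'|\ge3/4$ and
$\omega:=|a|^2/|a'|^2<1$.

Identify $V$ with the first summand of $V\oplus V$, and let $J$ copy it onto the
second. The assignments
$$
f\mapsto f,\qquad a\mapsto\omega a'+\sqrt{1-\omega}\,Ja,\qquad
y\mapsto Jy\quad(y\in E,\ y\perp a)
$$
preserve all inner products. They extend to an orthogonal map $O$ of $V\oplus V$
with $Of=f$ and $OE\perp E$. Let $L$ be multiplication by the variable on the
first summand and zero on the second. Take the symmetric contractions $L_t=L$ for
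$t\le n$ and $L_t=OLO^T$ for $n<t\le2n$.

The entry in \eqref{entry} for these $2n$ factors is $\la O\hat P,P\ra$, where
$\hat P$ is the copy of $P$ formed from $\xi_{n+1},\dots,\xi_{2n}$. Let
$(g,W)$ and $(\hat g,\hat W)$ be given by Lemma~\ref{approx}. Since
$\la O\hat g,g\ra=0$,
$$
|\la O\hat P,P\ra|=|\la O(\hat P-\hat g),P\ra+\la O\hat g,P-g\ra|
\le3R^{-k}e^{W+\hat W}.
$$
Taking $n$ large, we can apply Lemma~\ref{cascade} with any positive
$$
\gamma<\tfrac18\sigma^2\log R-C_2\sigma^2
=\tfrac1{16}\big(1-2/p+o(1)\big)\sigma^2\log(1/\sigma^2).
$$
This proves the assertion.
\end{proof}

We do not know the sharp constant for symmetric $G$.

\subsection{Discrete noise}

\begin{ex}\label{atoms}
Suppose $\P\{\xi=a\}>0$ for some $a\ne0$. Then for every $\sigma>0$ and every
$r>1$ there exist an invertible real normal matrix $A$ with $\rho(A)=r$ and a
symmetric contraction $K$ such that $\sigma\xi K$ stabilizes $A$.
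\end{ex}

\begin{proof}
Choose $n\ge2$ with $\omega:=\tan(\pi/(2n))\le\sigma|a|$. Let $f_t\in\R^2$ be the
unit vector at angle $(t-1)\pi/(2n)$, and let $f_t^\perp$ be its rotation by
$\pi/2$. The matrices
$$
L_t=\frac{\omega}{\sigma a}\big(f_t^\perp f_t^T+f_t(f_t^\perp)^T\big)
$$
are symmetric contractions, and $(I+\sigma aL_t)f_t=f_t+\omega f_t^\perp$ is
parallel to $f_{t+1}$. Since $f_{n+1}\perp f_1$, the entry in \eqref{entry} with
$f=f_1$ vanishes when $\xi_1=\dots=\xi_n=a$. This event has positive probability,
so \eqref{entry} holds for every $\gamma$. Apply Lemma~\ref{cascade} with
$\gamma>\log r$, multiply $A$ by $r$, and use Lemma~\ref{products}(b).
\end{proof}

Rare runs of the noise that turn one mode into the next are the mechanism called
the ascension of the ladder in \cite{DDS}. Here such runs determine the exponent.
For additive noise $A\pm B$, a similar conclusion follows at once from \cite{Had}
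by taking $A+B$ nilpotent. In Example~\ref{atoms} with $\xi=\pm1$ and $\sigma<1$,
all factors are invertible.

The example also shows that log-concavity cannot be dropped from
Theorem~\ref{lower}. Take $\xi=\pm1$, $\sigma=10^{-3}$, and $r=10$. The resulting
equilibrium is stable in probability. If we keep $A$ and $K$ and replace the signs
by standard normal RVs, the covariance of the noise is unchanged, yet by
\eqref{bound} the Lyapunov exponent exceeds $\log10-10^{-4}$.

\end{document}
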